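# Shapes of Complexity Spectra and the Size of the Alphabet

Claude

*Autonomous unpublished manuscript*

**Abstract**

Given $K$ weakly mixable games, the tuples of lower (upper) asymptotic complexities of languages form a subset of $\mathbb R_+^K$, which we call the lower (upper) spectrum. Kalnishkan, Vyugin, and Vovk expressed the spectra through generalised entropies. This paper solves the inverse problem. Over finite alphabets, the lower spectra are exactly the compact convex sublattices, and the upper spectra are exactly the compact convex upper subsemilattices whose sum with $\mathbb R_+^K$ is a polyhedron.

We then prove tight lower bounds on the size of the alphabet. An alphabet of $M\ge3$ letters yields all such sublattices if and only if $K\le\binom M{\lfloor M/2\rfloor}$. It yields all such subsemilattices with a least element if and only if $K\le M-1$. The number of upper complexities that can vary independently is exponential in $M$, while for lower complexities it is doubly exponential. For a fixed $M\ge 3$ and a fixed small accuracy we also estimate, from both sides, how large the losses must be to approximate normalised shapes.

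## 1 Introduction

Suppose that the letters of a sequence are revealed one at a time and a learner makes a prediction before each of them. A loss function charges the learner for every prediction. If the sequence is known to belong to a language, the best loss per letter that the learner can guarantee in the long run is the asymptotic complexity of the language. The long run may be understood through a lower or an upper limit, so there are lower and upper complexities.

Complexities w.r.t. different loss functions constrain each other. Fortnow and Lutz [FL05] found the tight relations between predictability and dimension, which correspond to the absolute and logarithmic losses. Kalnishkan, Vyugin, and Vovk [KVV14] treated any $K$ weakly mixable games on a finite alphabet. They described the set of all tuples of complexities in terms of generalised entropies. It follows from their description that the set is compact, convex, and closed under componentwise maxima. For lower complexities it is also closed under minima.

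In this paper we ask whether anything more can be said. Which sets actually occur? Does a small alphabet force relations between complexities, whatever the games are?

For lower complexities there is no further restriction valid for all finite alphabets. For upper complexities there is exactly one, a polyhedrality condition. A fixed alphabet does impose restrictions, and we find the precise number of games at which they begin. For example, on six letters 20 upper complexities can range independently over $[0,1]$, and 21 cannot. The same six letters support at least 184,756 independent lower complexities. As a by-product we answer the continuity question left open in [KVV14, Remark 28].

The earlier work known to us concerns the direct problem, where the entropies are given. Besides [FL05, KVV14], see [FM94] for entropy and error probability and [Har09] for Rényi entropies. Several of our tools are classical. The correspondence between concave functions and loss functions is described in [Sav71, GD04]. The representation of a sublattice by constraints on pairs of coordinates goes back to [Top76]; see also [Vei89] and [KVV14, Proposition 25]. Sperner's theorem is used in [Cze24] to study generating sets of finite distributive lattices, and iterated Sperner bounds occur in graph colouring [PR81].

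The paper is organised as follows. Sections 2 and 3 give the definitions and recall the theorem of [KVV14]. Section 4 states and discusses the results, and Section 5 proves them. Section 6 applies the methods to symmetric entropies and to the continuity question.

## 2 Preliminaries

We write $[K]=\{1,\dots,K\}$ and $\mathbb R_+=[0,+\infty)$. The vectors of zeros and of ones are $\mathbf 0$ and $\mathbf 1$, and $e_k$ is the $k$th unit vector. Inequalities, maxima, minima, and concavity are understood componentwise.

### 2.1 Games and Entropies

Let $\Omega$ be a finite alphabet of size $M\ge2$ and $\mathbb P(\Omega)$ the simplex of distributions on it. We denote by $u_F$ the uniform distribution on a nonempty $F\subseteq\Omega$, and by $u_\omega$ the point mass at $\omega$. Every affine function on $\mathbb P(\Omega)$ has the form $\langle s,p\rangle=\sum_\omega s_\omega p_\omega$, where $s_\omega$ is its value at $u_\omega$.

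A *game* $\langle\Omega,\Gamma,\lambda\rangle$ has a compact prediction space $\Gamma$ and a continuous loss function $\lambda:\Omega\times\Gamma\to[0,+\infty]$. The set $\Gamma_{\rm fin}$ of predictions all of whose losses are finite must be dense in $\Gamma$. A game is *weakly mixable* if and only if the set
$$\{s\in\mathbb R^\Omega\mid s\ge\lambda(\cdot,\gamma)\text{ for some }\gamma\in\Gamma\}$$
is convex [KV08, Theorem 7]. The reader may take this as the definition. **All games in this paper are weakly mixable.**

The *generalised entropy* of a game is
$$H(p)=\inf_{\gamma\in\Gamma_{\rm fin}}\langle\lambda(\cdot,\gamma),p\rangle .$$
It is non-negative, concave, and continuous [KVV14, Proposition 10]. For $K$ games on the same alphabet we put $\mathbf H=(H_1,\dots,H_K)$ and call $\mathcal E=\mathbf H(\mathbb P(\Omega))$ their *entropy set*.

### 2.2 Lattices and Closures

A nonempty subset of $\mathbb R^K$ is an *upper subsemilattice* if it is closed under $\max(x,y)$. It is a *sublattice* if it is also closed under $\min(x,y)$. A compact upper subsemilattice has a greatest element, namely the maximum of $K$ points maximising the individual coordinates. Likewise a compact sublattice has a least element. We call a set of either kind *normalised* if it is compact and convex, lies in $[0,1]^K$, and contains $\mathbf 0$ and $\mathbf 1$.

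Let $\operatorname{up}(\mathcal E)$ be the smallest convex upper subsemilattice containing $\mathcal E$, and $\operatorname{lat}(\mathcal E)$ the smallest convex sublattice containing $\mathcal E$. If $\mathcal E$ is compact, both sets are compact. They are then the upper $\le$-closure and the $\le$-closure of its convex hull in the terminology of [KVV14]; see Proposition 13 there.

### 2.3 Antichains and Complexes

By Sperner's theorem [Spe28], the largest number of subsets of $\Omega$ none of which contains another is
$$\sigma(M)=\binom M{\lfloor M/2\rfloor}.$$

A *complex* on $\Omega$ is a family of nonempty subsets of $\Omega$ closed under taking nonempty subsets. Let $\tau(M)$ be the largest number of complexes on $\Omega$ none of which contains another. Considering the complexes generated by exactly $\lfloor\sigma(M)/2\rfloor$ sets of size $\lfloor M/2\rfloor$, we get $\tau(M)\ge\sigma(\sigma(M))$. By Kleitman's estimate of the Dedekind numbers [Kle69], there are $2^{(1+o(1))\sigma(M)}$ complexes in total. Hence
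$$\log_2\tau(M)\sim\sigma(M)\qquad\text{as }M\to\infty .$$

## 3 Asymptotic Complexities and Spectra

A strategy $\mathfrak A:\Omega^*\to\Gamma$ suffers the loss $\mathrm{Loss}_{\mathfrak A}(\boldsymbol x|_n)=\sum_{i\le n}\lambda(x_i,\mathfrak A(x_1\dots x_{i-1}))$ on the first $n$ letters of $\boldsymbol x$. The *upper asymptotic complexity* of a nonempty language $L\subseteq\Omega^\infty$ is
$$\overline{\mathrm{AC}}(L)=\inf_{\mathfrak A}\limsup_{n\to\infty}\sup_{\boldsymbol x\in L}\frac{\mathrm{Loss}_{\mathfrak A}(\boldsymbol x|_n)}n .$$
The *lower* complexity $\underline{\mathrm{AC}}(L)$ is defined with $\liminf$.

The *upper spectrum* of $K$ games on $\Omega$ is the set of tuples $(\overline{\mathrm{AC}}_1(L),\dots,\overline{\mathrm{AC}}_K(L))$ over all nonempty $L$. The *lower spectrum* is defined in the same way from lower complexities.

**Proposition 1** ([KVV14, Theorem 6]). *For weakly mixable games with entropy set $\mathcal E$, the upper spectrum is $\operatorname{up}(\mathcal E)$ and the lower spectrum is $\operatorname{lat}(\mathcal E)$.*

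The same theorem gives identical spectra for non-uniform complexities, where the limit and the supremum are interchanged, and for infinite languages of finite strings. Our results therefore cover those versions too.

## 4 The Main Results and Discussion

### 4.1 The Main Theorems

We first let the alphabet be arbitrary.

**Theorem 2.** *Let $\mathcal X\subseteq\mathbb R_+^K$.*

1. *The set $\mathcal X$ is the lower spectrum of $K$ games on some finite alphabet if and only if it is a compact convex sublattice.*
2. *The set $\mathcal X$ is the upper spectrum of $K$ games on some finite alphabet if and only if it is a compact convex upper subsemilattice and $\mathcal X+\mathbb R_+^K$ is a polyhedron.*

The next theorem says how far a given alphabet reaches.

**Theorem 3.** *Let $K\ge2$ and consider games on an alphabet of size $M\ge3$.*

1. *All compact convex upper subsemilattices of $\mathbb R_+^K$ with a least element are upper spectra if and only if $K\le M-1$.*
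2. *All compact convex sublattices of $\mathbb R_+^K$ are lower spectra if and only if $K\le\sigma(M)$.*
3. *The cube $[0,1]^K$ is an upper spectrum if and only if $K\le\sigma(M)$.*
4. *The cube $[0,1]^K$ is a lower spectrum if and only if $K\le\tau(M)$.*

Thus the optimal alphabet size is $K+1$ in Part 1. It is asymptotic to $\log_2K$ in Parts 2 and 3, and to $\log_2\log_2K$ in Part 4.

For an individual sublattice, a finite amount of combinatorial information determines the optimal alphabet to within one letter. Given a normalised sublattice $\mathcal S$, put
$$d_{ij}=\max\{x_j\mid x\in\mathcal S,\ x_i=0\}.$$
Let $m(\mathcal S)$ be the least size of a set $\Omega$ carrying complexes $Z_1,\dots,Z_K$ such that no $Z_k$ contains $\Omega$ and
$$\text{for all }i,j\in[K]\text{ some }F\in Z_i\text{ belongs to no }Z_k\text{ with }d_{kj}<d_{ij}. \tag{1}$$

**Theorem 4.** *The least size of an alphabet over which a normalised sublattice $\mathcal S$ is a lower spectrum is $m(\mathcal S)$ or $m(\mathcal S)+1$. Both cases occur.*

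We do not have a general rule for deciding between the two cases, or an analogue of Theorem 4 for upper spectra.

### 4.2 Approximate Spectra

The lower bounds above concern exact equality of sets. If a small error is allowed, three letters suffice for every normalised shape, but the losses may have to be large.

Fix $M\ge3$ and $0<\varepsilon\le1/100$. For a normalised $\mathcal X$ consider the numbers $B\ge2$ with the following property: some $K$ games on $M$ letters with losses in $[0,B]$ have a lower spectrum within Hausdorff distance $\varepsilon$ of $\mathcal X$ in the maximum norm. Let $\underline B(\mathcal X)$ be the infimum of these numbers. Define $\overline B(\mathcal X)$ in the same way for upper spectra.

**Theorem 5.** *As $K\to\infty$, with constants depending only on $M$ and $\varepsilon$:*

1. *both $\log\underline B([0,1]^K)$ and $\log\overline B([0,1]^K)$ are $\Theta\big((\log K)^{1/(M-2)}\big)$;*
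2. *the supremum of $\log\underline B(\mathcal S)$ over normalised sublattices $\mathcal S\subseteq\mathbb R^K$ is $\Theta\big(K^{1/(M-2)}\big)$;*
3. *the supremum of $\log\overline B(\mathcal U)$ over normalised upper subsemilattices $\mathcal U\subseteq\mathbb R^K$ is $2^{\Theta(K)}$.*

On three letters the three tasks thus need losses that are polynomial, exponential, and doubly exponential in $K$, respectively.

Under the computability and effective mixability hypotheses of [KVV14, Theorem 6], the effective and polynomial-time spectra equal the ones above. All our impossibility results then apply to them. We do not claim that the games we construct are computable.

## 5 Proofs of the Main Theorems

Section 5.1 contains the tool behind the constructions and Section 5.2 the tools behind the lower bounds. The four theorems are then proved in order.

### 5.1 Retraction Lemma

The following fact is standard. We check that it holds with our definition of a game.

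**Lemma 6.** *Every continuous concave $H:\mathbb P(\Omega)\to\mathbb R_+$ is the entropy of a game. If $H$ is an infimum of affine functions with values in $[0,B]$, the losses can be taken in $[0,B]$.*

*Proof.* The set $C=\{s\in\mathbb R^\Omega\mid\langle s,\cdot\rangle\ge H\}$ is closed, convex, upward closed, and contained in $\mathbb R_+^\Omega$. Let $\Gamma$ be its closure in $[0,+\infty]^\Omega$ and put $\lambda(\omega,s)=s_\omega$. Then $\Gamma_{\rm fin}=C$, so this is a weakly mixable game. Its entropy is $H$, because a continuous concave function is the infimum of its affine majorants. For the second claim take $\Gamma=C\cap[0,B]^\Omega$. □

In particular, an entropy set on $M$ letters is also an entropy set on any larger alphabet: compose $\mathbf H$ with the map that merges the extra letters into an old one.

A construction has two tasks. The entropy set must reach enough points of the target, and it must never leave the target. The next lemma takes care of the second task.

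**Lemma 7.** *Let $\mathcal U\subseteq\mathbb R_+^K$ be a compact convex upper subsemilattice such that $\mathcal U^+=\mathcal U+\mathbb R_+^K$ is a polyhedron. The map*
$$r(y)=\max\{x\in\mathcal U\mid x\le y\}$$
*from $\mathcal U^+$ to $\mathcal U$ is monotone, concave, continuous, and identical on $\mathcal U$. For every continuous concave $h:\mathbb P(\Omega)\to\mathcal U^+$ there are games with $\mathbf H=r\circ h$.*

*Proof.* The set in the definition of $r(y)$ is a compact upper subsemilattice, so it has a greatest element. Clearly $r$ is monotone and fixes $\mathcal U$. The point $\alpha r(y)+(1-\alpha)r(z)$ belongs to $\mathcal U$ and lies below $\alpha y+(1-\alpha)z$. This gives concavity.

Continuity follows by the argument of [GKR68]. Let $y_n\to y$ in $\mathcal U^+$, with $y_n\ne y$. Every limit point of $r(y_n)$ belongs to $\mathcal U$ and lies below $y$, hence below $r(y)$. For the opposite bound put $t_n=\|y_n-y\|^{1/2}$ and $z_n=y+(y_n-y)/t_n$. The point $z_n$ satisfies those defining inequalities of $\mathcal U^+$ that are tight at $y$. Since $z_n\to y$, it satisfies the others for large $n$. For large $n$ we therefore have
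$$r(y_n)\ge(1-t_n)r(y)+t_nr(z_n),$$
and the right-hand side tends to $r(y)$.

The map $r\circ h$ is continuous, concave, and non-negative, so Lemma 6 applies to its components. □

Let $\mathcal S$ be a normalised sublattice, so that $r$ is defined on $\mathbb R_+^K$. For $t\ge0$ let
$$g_i(t)=r(\mathbf 1+(t-1)e_i)$$
be the greatest point of $\mathcal S$ with $x_i\le t$. Its $j$th component $g_{ij}(t)$ is continuous, concave, and non-decreasing. We have $g_{ij}(0)=d_{ij}$ and $g_{ij}(t)=1$ for $t\ge1$.

**Lemma 8.** *For a normalised sublattice $\mathcal S$ we have $r(y)=\min_kg_k(y_k)$. Consequently, a sublattice containing $g_i(t)$ for all $i\in[K]$ and $t\in[0,1]$ contains $\mathcal S$.*

*Proof.* The minimum belongs to $\mathcal S$ and lies below $y$, so it lies below $r(y)$. Conversely, $r(y)\le g_k(y_k)$ for each $k$. For the last claim take $y\in\mathcal S$. □

### 5.2 Witnesses and Zeros

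Certain features of a spectrum must already be present in the entropy set.

**Lemma 9.** *Let $\mathcal E\subseteq\mathbb R_+^K$ be nonempty, and let $I\subseteq[K]$, $j\in[K]$, $a\in\mathbb R_+^K$, and $d\in\mathbb R$. Consider either of the following conditions on a point $x$:*

- *(a) $x_k=0$ for all $k\in I$, and $x_j\ge d$;*
- *(b) $x_j-\langle a,x\rangle\ge d$.*

*If a point of $\operatorname{up}(\mathcal E)$ satisfies the condition, so does a point of $\mathcal E$. The same holds for $\operatorname{lat}(\mathcal E)$ when $I=\{i\}$ in (a) or $a=e_i$ in (b).*

*Proof.* It suffices to show that the set of points of $\mathbb R_+^K$ violating the condition is convex and closed under maxima, and in the special cases also under minima. Let $x$ and $y$ be two such points.

Consider (a). If $x$ or $y$ has a positive coordinate in $I$, so do their maximum and their proper convex combinations. Otherwise $x_j,y_j<d$, and these operations keep the $j$th coordinate below $d$. Now let $I=\{i\}$. Either $x_i,y_i>0$, or one of $x_j,y_j$ is below $d$. In both cases $\min(x,y)$ violates (a).

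For (b) convexity is clear. If, say, $x_j\ge y_j$, then $\max(x_j,y_j)<d+\langle a,x\rangle\le d+\langle a,\max(x,y)\rangle$. If $a=e_i$ and, say, $x_i\le y_i$, then $\min(x_j,y_j)\le x_j<d+\min(x_i,y_i)$. □

**Lemma 10.** *For an entropy $H$, the family $Z(H)=\{\operatorname{supp}p\mid H(p)=0\}$ is a complex, and $H(p)=0$ if and only if $\operatorname{supp}p\in Z(H)$. If entropies $H_1,\dots,H_K$ and distributions $p^1,\dots,p^K$ satisfy $H_i(p^i)=0$ and $H_k(p^i)>0$ for all $k\ne i$, then $K\le\sigma(M)$.*

*Proof.* If $\operatorname{supp}q\subseteq\operatorname{supp}p$, then $p=\alpha q+(1-\alpha)q'$ for some $\alpha\in(0,1)$ and some distribution $q'$. Hence $H(p)\ge\alpha H(q)$, which proves the first claim. In the second claim, an inclusion $\operatorname{supp}p^i\subseteq\operatorname{supp}p^k$ with $k\neq i$ would give $H_k(p^k)>0$. So Sperner's theorem applies to the supports. □

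### 5.3 Shapes of Spectra

*Proof of Theorem 2.* By Proposition 1, spectra are compact and convex and have the stated lattice properties. Let $\mathcal U=\operatorname{up}(\mathcal E)$ be an upper spectrum and consider the polyhedron
$$P=\operatorname{conv}\{\mathbf H(u_\omega)\mid\omega\in\Omega\}+\mathbb R_+^K .$$
Concavity gives $\mathbf H(p)\ge\sum_\omega p_\omega\mathbf H(u_\omega)$, so $\mathcal E\subseteq P$. Since $P$ is convex and upward closed, $\mathcal U^+\subseteq P$. The opposite inclusion follows from the convexity of $\mathcal U$. This proves necessity in both parts.

Conversely, let $\mathcal X$ satisfy the conditions of Part 2. Take $C>\max_{x\in\mathcal X}\sum_kx_k$. Then
$$Q=\Big\{y\in\mathcal X+\mathbb R_+^K\ \Big|\ \sum_ky_k\le C\Big\}$$
is a polytope containing $\mathcal X$. Let $\Omega$ be its set of vertices and put $h(p)=\sum_\omega p_\omega\omega$. Lemma 7 provides games with the entropy set $r(Q)=\mathcal X$. Their upper spectrum is $\mathcal X$.

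If $\mathcal X$ has a least element, $\mathcal X+\mathbb R_+^K$ is a shifted orthant and $Q$ has $K+1$ vertices. This applies to every compact convex sublattice. In that case the lower spectrum of the same games is $\mathcal X$ as well. □

### 5.4 Bounds for the Size of the Alphabet

*Proof of Theorem 3.*

**Part 1.** We have just seen that $K+1$ letters suffice. For the lower bound put $v_A=|A|\sum_{k\in A}e_k$ for $A\subseteq[K]$, and let $V$ be the set of these $2^K$ points. The set $\mathcal U=\operatorname{up}(V)$ has the least element $\mathbf 0$. Suppose that $\mathcal U=\operatorname{up}(\mathcal E)$ for an entropy set $\mathcal E$.

Take a nonempty $A$ and $j\in A$. By Lemma 9(a), some $x\in\mathcal E$ vanishes outside $A$ and has $x_j\ge|A|$. Apply the lemma again, now to $x\in\operatorname{up}(V)$. We obtain $A'\subseteq\operatorname{supp}x\subseteq A$ with $|A'|\ge|A|$. Hence $\operatorname{supp}x=A$. The lemma with $I=[K]$ and $d=0$ also gives $\mathbf 0\in\mathcal E$.

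So the vectors $\mathbf H(p)$ have $2^K$ different supports. By Lemma 10, the support of $\mathbf H(p)$ is determined by the support of $p$. Therefore $2^K\le2^M-1$, i.e., $K\le M-1$.

**Part 2.** Let $K\le\sigma(M)$. It is enough to realise normalised sublattices. Indeed, given a compact convex sublattice $\mathcal X\subseteq\mathbb R_+^K$, put $b=\min\mathcal X$, $c=\max\mathcal X-b$, and $T(x)=(b_k+c_kx_k)_{k\in[K]}$. The map $T$ commutes with convex combinations, maxima, and minima. The set $\mathcal S=[0,1]^K\cap T^{-1}(\mathcal X)$ is a normalised sublattice and $T(\mathcal S)=\mathcal X$. If $\mathbf H$ yields the lower spectrum $\mathcal S$, then $T\circ\mathbf H$ yields $\mathcal X$.

So let $\mathcal S$ be normalised. Choose distinct sets $F_1,\dots,F_K\subseteq\Omega$ of size $\lfloor M/2\rfloor$, and put
$$h_k(p)=2M\,p(\Omega\setminus F_k),\qquad\mathbf H=r\circ h.$$
Then $\mathcal E\subseteq\mathcal S$. Given $i$ and $t\in[0,1]$, take $\omega\notin F_i$ and
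$$p=\Big(1-\frac t{2M}\Big)u_{F_i}+\frac t{2M}u_\omega .$$
We have $h_i(p)=t$. For $k\ne i$, a letter of $F_i\setminus F_k$ has probability at least $1/(2M)$, so $h_k(p)\ge1$. By Lemma 8, $\mathbf H(p)=g_i(t)$ and $\operatorname{lat}(\mathcal E)=\mathcal S$.

For the lower bound take indices modulo $K$ and consider the normalised sublattice
$$\mathcal S^*=\{x\in[0,1]^K\mid x_j-x_i\le1/2\text{ whenever }j\ne i+1\}. \tag{2}$$
For each $i$ it contains the point with $x_i=0$, $x_{i+1}=1$, and all other coordinates equal to $1/2$. If $\mathcal S^*=\operatorname{lat}(\mathcal E)$, Lemma 9(a) gives $p^i$ with $H_i(p^i)=0$ and $H_{i+1}(p^i)\ge1$. Since $\mathbf H(p^i)\in\mathcal S^*$, we get $H_k(p^i)\ge1/2$ for every $k\ne i$. Lemma 10 implies $K\le\sigma(M)$.

**Part 3.** Note that $\operatorname{up}\{\mathbf 0,e_1,\dots,e_K\}=[0,1]^K$, because $x=\max_kx_ke_k$.

If $K\le\sigma(M)$, choose distinct sets $F_k$ of size $\lceil M/2\rceil\ge2$ and put $H_k(p)=|F_k|\min_{\omega\in F_k}p_\omega$. These are entropies with values in $[0,1]$. We have $\mathbf H(u_{F_k})=e_k$ and $\mathbf H(u_\omega)=\mathbf 0$, so the upper spectrum is the cube.

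Conversely, if $e_1,\dots,e_K\in\operatorname{up}(\mathcal E)$, Lemma 9(a) with $I=[K]\setminus\{i\}$ and $j=i$ provides the distributions required in Lemma 10.

**Part 4.** Suppose that $\operatorname{lat}(\mathcal E)$ is the cube. For $i\ne j$, Lemma 9(a) gives $p$ with $H_i(p)=0$ and $H_j(p)\ge1$. Hence $Z(H_i)\not\subseteq Z(H_j)$, and $K\le\tau(M)$.

Conversely, take complexes $Z_1,\dots,Z_K$ none of which contains another. They are nonempty, so we can define the concave functions
$$\rho_k(p)=\min_{F\in Z_k}p(\Omega\setminus F). \tag{3}$$
Put $H_k=\min(1,M\rho_k)$. If $F\in Z_k$, then $H_k(u_F)=0$. If $F\notin Z_k$, every member of $Z_k$ misses a letter of $F$, so $H_k(u_F)=1$. For all $i\ne j$ the entropy set thus contains a point with $x_i=0$ and $x_j=1$. The minimum of these points over $i\ne j$ is $e_j$, and $\min(e_1,e_2)=\mathbf 0$. The lower spectrum is therefore the cube. □

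### 5.5 Filling in a Given Sublattice

For a normalised sublattice $\mathcal S$ define
$$\psi(t)=\sum_{(i,j):\,d_{ij}<1}\frac{g_{ij}(t)-d_{ij}}{1-d_{ij}},\qquad t\ge0 .$$
This function is continuous, concave, and non-decreasing, and $\psi(0)=0$. It satisfies
$$g_{kj}(\psi(t))\ge g_{ij}(t)\qquad\text{whenever }d_{kj}\ge d_{ij}. \tag{4}$$
Indeed, with $y=\min(1,\psi(t))$, concavity gives
$$g_{kj}(y)\ge y+(1-y)d_{kj}\ge d_{ij}+y(1-d_{ij})\ge g_{ij}(t).$$

*Proof of Theorem 4.* Suppose that $\mathcal S=\operatorname{lat}(\mathcal E)$ on an alphabet $\Omega$, and put $Z_k=Z(H_k)$. No $H_k$ vanishes identically, so $\Omega\notin Z_k$. By Lemma 9(a), for all $i,j$ there is $p$ with $H_i(p)=0$ and $H_j(p)\ge d_{ij}$. If also $H_k(p)=0$, then $d_{kj}\ge H_j(p)\ge d_{ij}$. Thus $F=\operatorname{supp}p$ satisfies (1), and $|\Omega|\ge m(\mathcal S)$.

For the upper bound take $\Omega$ of size $m=m(\mathcal S)$ and complexes $Z_k$ as in the definition of $m(\mathcal S)$. They are nonempty by (1). Add one new letter $*$ and define $\rho_k$ on $\mathbb P(\Omega\cup\{*\})$ by (3). Let
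$$\theta(s)=2ms+\psi(2ms),$$
and let $\theta^n$ be its $n$th iterate. The iterates are continuous, concave, and strictly increasing. They vanish at $0$ and satisfy $\theta^{n+1}\ge\theta^n$. Put
$$h_k(p)=\theta^k(\rho_k(p))+\theta^{K+1-k}(p_*),\qquad\mathbf H=r\circ h.$$
The number of iterations grows with $k$ in the first term and falls in the second. By balancing the terms we can make any chosen $h_i$ much smaller than the rest.

Fix $i,j\in[K]$ and $t\in[0,1]$, and take $F$ from (1). Choose $b$ with $\theta^{K+1-i}(b)=t/2$; then $b\le1/2$. For $a\in[0,1/2]$ let
$$p=(1-a-b)u_F+au_\Omega+bu_* .$$
Every member of $Z_k$ misses a letter of $\Omega$. If $F\notin Z_k$, it misses a letter of $F$. Hence
$$\frac am\le\rho_k(p)\le a\quad\text{if }F\in Z_k,\qquad\quad\rho_k(p)\ge\frac{1-b}m\ge\frac1{2m}\quad\text{if }F\notin Z_k .$$
As $a$ goes from $0$ to $1/2$, the value $\theta^i(\rho_i(p))$ goes continuously from $0$ to at least $1$. Choose $a$ so that it equals $t/2$. Then $h_i(p)=t$. For $k\ne i$ there are three cases.

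- If $F\notin Z_k$, then $h_k(p)\ge\theta(1/(2m))\ge1$.
- If $F\in Z_k$ and $k<i$, the second term gives $h_k(p)\ge\theta(t/2)\ge\psi(t)$.
- If $F\in Z_k$ and $k>i$, then $\rho_k(p)\ge\rho_i(p)/m$. By concavity $\theta^i(\rho_k(p))\ge t/(2m)$, so $h_k(p)\ge\theta(t/(2m))\ge\psi(t)$.

In the last two cases $d_{kj}\ge d_{ij}$ by (1), so (4) applies. In every case, therefore, $g_{kj}(h_k(p))\ge g_{ij}(t)$. By Lemma 8, $\mathbf H(p)\le g_i(t)$ with equality in the $j$th coordinate. The maximum of these points over $j$ is $g_i(t)$. Since $\mathcal E\subseteq\mathcal S$, Lemma 8 gives $\operatorname{lat}(\mathcal E)=\mathcal S$.

It remains to show that both cases occur. For the cube with $K\ge3$, condition (1) says that no $Z_i$ is contained in another $Z_j$. Since $\tau(2)=2$, we have $m(\mathcal S)\ge3$, and Part 4 of Theorem 3 shows that $m(\mathcal S)$ letters suffice.

Now let $K=3$ and $\mathcal S=\{x\in\mathcal S^*\mid x_j\le10x_i\text{ for all }i,j\}$, with $\mathcal S^*$ as in (2). All $d_{ij}$ vanish, so $m(\mathcal S)=2$. The set contains $(1/10,1,1/2)$ and its cyclic shifts. If $\mathcal S=\operatorname{lat}(\mathcal E)$, Lemma 9(b) gives $p^1,p^2,p^3$ with $H_{i+1}(p^i)-H_i(p^i)\ge9/10$. Thus $H_i(p^i)\le1/10$ and $H_k(p^i)\ge2/5$ for $k\ne i$. On two letters some $p^i$ lies between the other two, which contradicts the concavity of $H_i$. So three letters are needed. □

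### 5.6 Bounds for the Size of Losses

Distances in this subsection are taken in the maximum norm.

#### 5.6.1 Upper Bounds

**Lemma 11.** *Let $M\ge3$, $\delta\in(0,1)$, and let $n$ be a positive integer. Let $\mathcal U$ be a normalised upper subsemilattice and $Y\subseteq\mathcal U$ a nonempty set of at most $n^{M-2}$ points. There are games on $M$ letters with losses at most $B=(M/\delta)^{Mn}$ whose entropy set lies in $\mathcal U$ and comes within $\delta$ of every point of $Y$.*

*Proof.* Let $\Omega=\{0,\dots,M-1\}$ and $R=M/\delta$. At least $n^{M-2}$ vectors in $[Mn]^{M-1}$ have coordinate sum $Mn$, since the first $M-2$ coordinates can be chosen freely in $[n]$. Assign distinct vectors $a(y)$ of this kind to the points $y\in Y$. For $\omega\ge1$ put
$$q^y_\omega=R^{-a_\omega(y)},\qquad s^y_\omega=R^{a_\omega(y)-1}.$$
Let $s^y_0=0$, and let $q^y_0\ge1/M$ be the remaining probability. All coordinates of $q^y$ are at least $1/B$.

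We have $\langle s^y,q^y\rangle=(M-1)/R\le\delta$. If $z\ne y$, then $a_\omega(z)>a_\omega(y)$ for some $\omega$, so $\langle s^z,q^y\rangle\ge1$. Hence the concave functions
$$h_k(p)=\min_{z\in Y}\big(z_k+\langle s^z,p\rangle\big)$$
satisfy $y\le h(q^y)\le y+\delta\mathbf 1$. The same bounds hold for $G=r\circ h$.

To bound the losses, let $\kappa(p)=(1-M/B)p+(M/B)u_\Omega$ and $\mathbf H=G\circ\kappa$. The image of $\kappa$ consists of the distributions with all coordinates at least $1/B$, so it contains every $q^y$.

At any point $q$ of this image the concave function $G_k$ has a supporting affine majorant $\langle s,\cdot\rangle$. Since $G_k\ge0$, we have $s\ge\mathbf 0$. Since $\langle s,q\rangle\le1$, every $s_\omega$ is at most $B$. Thus $H_k$ is an infimum of affine functions $\langle s,\kappa(\cdot)\rangle$ with values in $[0,B]$, and Lemma 6 applies. □

*Proof of the upper bounds in Theorem 5.* Put $\delta=\varepsilon/2$ and $D=\lceil1/\delta\rceil$. We apply Lemma 11 with the target as $\mathcal U$. The resulting spectrum lies in the target, and $\log B=O(|Y|^{1/(M-2)})$.

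The closed $\delta$-neighbourhood of a convex upper subsemilattice or sublattice is a set of the same kind. So the $\delta$-neighbourhood of the upper spectrum contains $\operatorname{up}(Y)$, and that of the lower spectrum contains $\operatorname{lat}(Y)$. It suffices to find a small $Y$ whose appropriate closure is $\delta$-dense in the target.

For $x$ in the target, let $x'$ be $x$ rounded up to the grid $\{0,1/D,\dots,1\}^K$. Then $x\le r(x')\le x+\delta\mathbf 1$. For Part 3 take as $Y$ the at most $(D+1)^K$ points $r(x')$. For Part 2, Lemma 8 shows that the $K(D+1)$ points $g_i(t)$ with $t\in\{0,1/D,\dots,1\}$ suffice.

For Part 1 take $K$ words of length $\ell=\lceil4\delta^{-2}\ln K\rceil$ over $2D$ symbols, any two of which agree in at most $\delta\ell$ positions. Such words exist: by Hoeffding's inequality [Hoe63], two uniformly random words fail with probability at most $e^{-\delta^2\ell/2}\le K^{-2}$.

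For each position and each symbol form the indicator vector of the words having that symbol in that position. Let $Y$ consist of $\mathbf 0$ and these $2D\ell=O(\log K)$ vectors. The average of the $\ell$ vectors corresponding to the symbols of the $i$th word is within $\delta$ of $e_i$. Therefore $\operatorname{up}(Y)$, and hence also $\operatorname{lat}(Y)$, is $\delta$-dense in the cube. □

#### 5.6.2 Lower Bounds

We divide the simplex into cells according to the orders of magnitude of the probabilities. Cells of this kind are familiar from cap coverings of polytopes [BL88].

Suppose that all losses lie in $[0,B]$. Put
$$N=\lceil\log_2(MB/\varepsilon)\rceil,\qquad W=M^2(N+1)^{M-2}=O\big((\log B)^{M-2}\big).$$

**Lemma 12.** *Let each of $G_1,\dots,G_J$ be an average of entropies of games on $M\ge3$ letters with losses in $[0,B]$.*

1. *If for every $i$ there is $p^i$ with $G_i(p^i)\le3\varepsilon$ and $G_k(p^i)>7\varepsilon$ for all $k\ne i$, then $J\le W$.*
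2. *If for all $i\ne j$ there is $p$ with $G_i(p)\le3\varepsilon$ and $G_j(p)>7\varepsilon$, then $J\le4^W$.*

*Proof.* Define $c(p)\in\{0,\dots,N\}^\Omega$ by $c_\omega(p)=\min(N,\lfloor\log_2(1/p_\omega)\rfloor)$, with the value $N$ if $p_\omega=0$. If $c(p)\le c(q)$, then $q_\omega\le2p_\omega+2^{-N}$ for all $\omega$. Hence $\langle s,q\rangle\le2\langle s,p\rangle+\varepsilon$ for all $s\in[0,B]^\Omega$. Taking infima and averaging, we get
$$c(p)\le c(q)\quad\Longrightarrow\quad G_k(q)\le2G_k(p)+\varepsilon. \tag{5}$$

Some letter has probability at least $1/M$. So $c(p)$ belongs to the set $Q$ of vectors in $\{0,\dots,N\}^\Omega$ with a coordinate at most $M-1$. This set is a union of at most $M^2$ copies of the grid $\{0,\dots,N\}^{M-1}$.

In particular, $Q$ is covered by $W$ chains. In Part 1, (5) excludes $c(p^k)\le c(p^i)$ for $k\ne i$. Therefore $J\le W$.

The set $Q$ is also covered by $M^2(N+1)^{M-3}$ copies of $\{0,\dots,N\}^2$. Each copy has $\binom{2N+2}{N+1}\le4^{N+1}$ downward closed subsets, so $Q$ has at most $4^W$ of them. Consider the downward closed sets
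$$Q_k=\{c\in Q\mid c\le c(q)\text{ for some }q\text{ with }G_k(q)>7\varepsilon\}.$$
For $p$ as in Part 2 we have $c(p)\in Q_j$, while (5) gives $c(p)\notin Q_i$. Thus the sets $Q_k$ are distinct. □

*Proof of the lower bounds in Theorem 5.* Suppose that the spectrum is within $\varepsilon$ of the target. Then $\mathcal E\subseteq[0,1+\varepsilon]^K$.

**Part 1.** For either type of spectrum, $\operatorname{lat}(\mathcal E)$ contains a point within $\varepsilon$ of $e_j$. For $i\ne j$, Lemma 9(b) gives $p$ with $H_j(p)-H_i(p)\ge1-2\varepsilon$. Then $H_i(p)\le3\varepsilon$ and $H_j(p)>7\varepsilon$. By Lemma 12, $K\le4^W$.

**Part 2.** Take the target $\mathcal S^*$ from (2). Lemma 9(b) gives $p^i$ with $H_{i+1}(p^i)-H_i(p^i)\ge1-2\varepsilon$, so $H_i(p^i)\le3\varepsilon$. The point $\mathbf H(p^i)$ is within $\varepsilon$ of $\mathcal S^*$. Hence for $k\ne i$
$$H_k(p^i)\ge H_{i+1}(p^i)-\tfrac12-2\varepsilon\ge\tfrac12-4\varepsilon>7\varepsilon .$$
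By Lemma 12, $K\le W$.

**Part 3.** Let $\ell=\lfloor(K-1)/2\rfloor$. By Hoeffding's inequality, a Hamming ball of radius $\ell/4$ occupies at most the fraction $e^{-\ell/8}$ of $\{0,1\}^\ell$. A greedy choice therefore gives at least $e^{\ell/8}$ words at pairwise distances at least $\ell/4$. Represent a word $w$ by the set $\{2n-w_n\mid n\in[\ell]\}$. We obtain a family $\mathcal A$ of $\ell$-element subsets of $[2\ell]$ with $|A'\setminus A|\ge\ell/4$ for distinct members.

Let $\mu_A(x)$ be the mean of the coordinates of $x$ in $A$, and take the target
$$\mathcal U^*=\{x\in[0,1]^K\mid x_K\le4\mu_A(x)+4\mu_{A'}(x)\text{ for all distinct }A,A'\in\mathcal A\}.$$
It is a normalised upper subsemilattice. It contains the indicator vector of $[K]\setminus A$ for every $A\in\mathcal A$.

Put $G_A=\mu_A\circ\mathbf H$. Lemma 9(b) gives $p^A$ with $H_K(p^A)-G_A(p^A)\ge1-2\varepsilon$, so $G_A(p^A)\le3\varepsilon$. Take $x\in\mathcal U^*$ within $\varepsilon$ of $\mathbf H(p^A)$. Then $x_K\ge1-3\varepsilon$ and $\mu_A(x)\le4\varepsilon$. For $A'\ne A$ we get
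$$G_{A'}(p^A)\ge\mu_{A'}(x)-\varepsilon\ge\frac{1-3\varepsilon}4-5\varepsilon>7\varepsilon .$$
By Lemma 12, $e^{\ell/8}\le W$.

In each part the claimed bound now follows from $W=O((\log B)^{M-2})$. □

## 6 Symmetry and Continuity

### 6.1 Symmetric Entropies

The entropies behind predictability and dimension are invariant under permutations of the letters and vanish exactly at point masses. Let us call entropies with these two properties *standard*. One might expect standard entropies to obey special relations. On three or more letters, the only additional restriction on their lower spectra is that the complexities vanish together.

**Proposition 13.** *Let $M\ge3$. A normalised sublattice $\mathcal S\subseteq\mathbb R^K$ is the lower spectrum of games on $M$ letters with standard entropies if and only if $\mathbf 0$ is its only point with a zero coordinate.*

*Proof.* If $\mathcal S$ has a point with $x_i=0$ and $x_j>0$, so does $\mathcal E$ by Lemma 9(a). This is impossible for standard entropies.

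Conversely, suppose that all $d_{ij}$ vanish. Take $\psi$ from Section 5.5 and put $\theta(s)=2s+\psi(2s)$. Let $\alpha(p)$ be one minus the largest probability in $p$, and $\beta(p)$ one minus the sum of the two largest. Both functions are concave and symmetric. Put
$$h_k=\theta^k\circ\alpha+\theta^{2K+1-k}\circ\beta,\qquad\mathbf H=r\circ h.$$
At point masses $\mathbf H=\mathbf 0$. At any other $p$ we have $h(p)\ge c\mathbf 1$ for some $c\in(0,1]$. As $c\mathbf 1\in\mathcal S$, it follows that $\mathbf H(p)\ge c\mathbf 1$. So the entropies are standard.

Given $i$ and $t\in[0,1]$, choose $a$ and $b$ with $\theta^i(a)=\theta^{2K+1-i}(b)=t/2$. Since $2K+1-i>i$, we have $2b\le\theta(b)\le a\le1/4$. The distribution $p=(1-a,a-b,b,0,\dots,0)$ therefore has $\alpha(p)=a$ and $\beta(p)=b$.

We get $h_i(p)=t$ and $h_k(p)\ge\theta(t/2)\ge\psi(t)$ for $k\ne i$. By (4) and Lemma 8, $\mathbf H(p)=g_i(t)$ and $\operatorname{lat}(\mathcal E)=\mathcal S$. □

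The example at the end of Section 5.5 shows that the proposition fails for $M=2$.

### 6.2 Continuity of the Upper Boundary

For a compact convex upper subsemilattice $\mathcal U\subseteq\mathbb R^K$, $K\ge2$, define
$$\varphi(v)=\max\{z\mid(v,z)\in\mathcal U\}$$
on the projection of $\mathcal U$ onto the first $K-1$ coordinates. Proposition 27 of [KVV14] shows that $\varphi$ is continuous along sequences approaching a point from above. Remark 28 there leaves open whether a stronger form of continuity holds on the boundary of the domain.

**Proposition 14.** *If $\mathcal U$ is an upper or a lower spectrum, then $\varphi$ is continuous on its whole domain. There is a compact convex upper subsemilattice of $\mathbb R^3$ for which $\varphi$ is discontinuous.*

*Proof.* For a spectrum, $\mathcal U^+$ is a polyhedron by Theorem 2; in the lower case it is a shifted orthant. Let $C$ be the largest last coordinate in $\mathcal U$. Then $r(v,C)=(v,\varphi(v))$ on the domain of $\varphi$, and continuity follows from Lemma 7.

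For the example take the quarter disc
$$D=\{v\in[0,1]^2\mid(1-v_1)^2+(1-v_2)^2\le1\}.$$
It is a convex upper subsemilattice. Every point of its circular arc is both an extreme point and a minimal element of $D$. Fix $v^\circ$ on the arc and let
$$\mathcal U=\operatorname{up}\big((D\times\{0\})\cup\{(v^\circ,1)\}\big).$$
This set is compact, its projection is $D$, and $\varphi(v^\circ)=1$.

Let $v\ne v^\circ$ lie on the arc. A maximum or a proper convex combination of two points of $D$ equals $v$ only if both points equal $v$. Hence $(D\times[0,1])\setminus(\{v\}\times(0,1])$ is a convex upper subsemilattice. It contains the generators of $\mathcal U$, and therefore $\mathcal U$ itself. Thus $\varphi(v)=0$, and $\varphi$ is discontinuous at $v^\circ$. □
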